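\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Explicit Weight-Independent Least Squares Preconditioners Are as Hard as Matrix Multiplication under Near-Linear Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
Iterative methods for the weighted least squares problem $\min_x\|D^{1/2}(b-Ax)\|_2$, with $A\in\RR^{m\times n}$, benefit from a preconditioner for $A^TDA$ whose quality does not depend on the weights. One may try to make it cheap by factoring $A$ in advance, or by doing the weight-dependent work in low precision. We prove that for almost every $A$ with $m\ge 2n$, these two devices together do not lower the exponent of the cost, provided that the preconditioner is returned as a dense matrix or a triangular factor and must work for all positive weights. The algorithm may store any $mn^{1+o(1)}$ real numbers depending on $A$, and it receives any fixed amount of fixed precision data depending on $A$ and $D$ for free. It still needs $n^{\omega-o(1)}$ exact operations in the worst case, where $\omega$ is the exponent of matrix multiplication. A method that stores nothing attains this exponent. We also prove trade-offs for larger storage. For $m\ge n(n+1)/2$, we show that the exact scaled pseudoinverse is as hard as a rectangular matrix product, whatever is stored.

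\section{Introduction}\label{sec:intro}
Let $A\in\RR^{m\times n}$ have full column rank and let $D=\diag(d_1,\dots,d_m)$ be positive. The weighted least squares (WLS) problem
\[
\min_x \|D^{1/2}(b-Ax)\|_2
\]
has the normal matrix $C=A^TDA$. In interior point methods and in iteratively reweighted least squares, the same $A$ occurs with many different weight matrices, and $\kappa_2(D)$ has no a priori bound.

In \cite{co24}, Carson and Oktay extend the mixed precision refinement scheme of \cite{chp20} to this problem. They precondition the augmented matrix $\widetilde A$ with either $M_l$ or $M_b$, where
\[
\widetilde A=\begin{bmatrix}\alpha D^{-1}&A\\A^T&0\end{bmatrix},\quad
M_l=\begin{bmatrix}\alpha D^{-1}&Q\widehat R\\ \widehat R^TQ^T&0\end{bmatrix},\quad
M_b=\begin{bmatrix}\alpha D^{-1}&0\\0&\alpha^{-1}R^TR\end{bmatrix}.
\]
The first is built from a QR factorization of $A$ alone, although its inverse contains $(Q^TDQ)^{-1}$. The second uses a low precision triangular factor $R$ of $D^{1/2}A$. For $m>n$, the eigenvalues of $M_b^{-1}\widetilde A$ are $1$ and $\frac12(1\pm(1+4\sigma_i^2)^{1/2})$, where the $\sigma_i$ are the singular values of $D^{1/2}AR^{-1}$; see \cite{roz18}. A condition number bound independent of $D$ therefore requires
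\begin{equation}\label{eq:goal}
\sup_D\ \kappa_2(D^{1/2}AR^{-1})<\infty .
\end{equation}
The bounds in \cite{co24} depend on $D$. The authors seek a preconditioner that is cheap and free of this dependence.

Property \eqref{eq:goal} can be achieved by factoring a maximum weight basis of the rows of $A$, as shown in \cite{mot04}. This takes $n^{\omega+o(1)}$ operations for each $D$ once the basis is known. Here $\omega\ge2$ is the exponent of matrix multiplication; a recent preprint \cite{oai26} gives $\omega\le 9/4$. In some cases stored data reduce the cost to $O(n^2)$. If $m=n$, then $A^{-1}D^{-1/2}$ is a perfect right preconditioner. If the rows form two fixed groups with weights $d_1$ and $d_2$, the generalized SVD \cite{vl76} gives a perfect right preconditioner $V(d_1\Sigma_1+d_2\Sigma_2)^{-1/2}$ with $V$ fixed and $\Sigma_1,\Sigma_2$ diagonal. Savings are also possible when the weights change slowly \cite{ls15}. It is thus natural to ask whether some fact about $A$, computed once and combined with low precision work, could serve all weights.

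For explicit preconditioners and storage comparable to the size of $A$, we show that the answer is no, unless $\omega=2$ and nothing needs to be stored in the first place. Let $m\ge2n$ and let $A$ lie outside a set of measure zero. Suppose that an algorithm stores $S$ real numbers, is given a fixed amount of fixed precision data for free, and has worst-case cost $T$. Put $s=1+S/(mn)$. If it returns a triangular factor satisfying \eqref{eq:goal}, then
\[
T\ge c\,n^\omega s^{-\omega/3}
\]
with an absolute constant $c>0$ (Theorem \ref{thm:tri}). A weaker trade-off holds for an arbitrary dense right preconditioner or symmetric approximate inverse (Theorem \ref{thm:dense}). In both cases the optimal cost is $n^{\omega\pm o(1)}$ when $S\le mn^{1+o(1)}$. The bounds count exact operations for unbounded weights, and they do not cover preconditioners that are only available implicitly.

The closest earlier results treat the matrix as the input. In \cite{bkl91}, the authors prove that computing a kernel basis, or diagonalizing a quadratic form, has exponent $\omega$. The determinant is treated in \cite{bs83} and determinantal ideals in \cite{and22}. These results do not allow preprocessing, since the answer for any single $D$ can be stored. The classical bounds that allow it count independent parameters \cite[Ch.~5]{bcs97}, and so give at most order $mn$. The dynamic lower bounds in \cite{bns19} allow preprocessing but rest on conjectures about online matrix-vector products. We know of no earlier bound with exponent $\omega$ for a change of weights after preprocessing.

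Our proofs use derivations as in \cite{bkl91}, Strassen's relation between second-order terms and tensor rank \cite{str73}, and Borel-fixed subspaces as in \cite{lm17}. We add two ingredients. First, with stiff weights, a preconditioner of any bounded quality reveals exact factors of submatrices of $A$. Second, we find a batch of weight matrices for which the second derivatives of these factors contain independent matrix products with far more than $S$ entries in total.

\section{Mixed Precision Model with Stored Data}\label{sec:model}
Fix $A$. We write $A_I$ for the submatrix with row set $I$. An \emph{algorithm for $A$} is a finite computation tree over $\RR$. Its nodes add, subtract, multiply, divide, take square roots, or compare two values. Besides the weights, it can use
\begin{itemize}
\item rational constants and the entries of $A$;
\item $S$ \emph{stored numbers}, which are arbitrary reals that do not depend on $D$;
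\item a fixed number of \emph{hints}, which are floating point numbers $\mu 2^e$ with integers $|\mu|<2^t$ and $e$, and which may depend on $A$ and $D$ in any way.
\end{itemize}
The tree, the number of hints, and the precision $t$ may depend on $A$, but not on $D$. The hints can thus hold the result of any fixed precision factorization of $D^{1/2}A$. The \emph{cost} $T$ is the largest number of arithmetic operations and square roots on a path, plus the size of the output array. Comparisons, and the production of stored numbers and hints, are free. Throughout, $s=1+S/(mn)$.

The algorithm is \emph{weight-independent} if there is a finite $\gamma$ such that, for every $D$ and a suitable choice of hints, its $n\times n$ output satisfies a fixed one of the following conditions.
\begin{itemize}
\item[(T)] It is upper triangular, $R$, and $\kappa_2(D^{1/2}A\Pi R^{-1})\le\gamma$, where $\Pi$ is a permutation matrix attached to the leaf.
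\item[(D1)] It is a nonsingular matrix $F$, and $\kappa_2(D^{1/2}AF)\le\gamma$.
\item[(D2)] It is a symmetric positive definite $F$, and $\kappa_2(C^{1/2}FC^{1/2})\le\gamma$.
\end{itemize}
We call (T) the \emph{triangular} form, and (D1) and (D2) the \emph{dense} forms. The constant $\gamma$ may depend on $A$ arbitrarily. Exact Cholesky and QR factorizations give (T), the SVD of $D^{1/2}A$ gives (D1), and $C^{-1}$ satisfies (D2).

Let the entries of $A$ have transcendence degree $mn-\nu$ over $\QQ$. We call $A$ \emph{admissible} if
\[
m\ge2n,\qquad \text{all square submatrices of $A$ are nonsingular},\qquad \nu\le mn/7000 .
\]
We have not optimized the constants. For $m\ge2n$, almost every $A$ is admissible, with $\nu=0$.

Allowing $\nu>0$ covers a precomputed change of variables. Let $A=A_0P$, where $A_0$ has algebraically independent entries and $P$ is any nonsingular matrix. The product of the last $m-n$ rows with the inverse of the first $n$ rows does not depend on $P$, and its entries are algebraically independent. Hence $\nu\le n^2$. In particular, for $m\ge7000n$ and almost every $A_0$, the exact orthonormal factor $Q$ is admissible, because no minor vanishes identically on the Stiefel manifold. Our bounds then apply to weight-independent approximations of $(Q^TDQ)^{-1}$.

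Transcendence is only a tool of the proof if one tree without hints is used for all matrices. The set of $A$ for which suitable stored numbers exist is then semialgebraic. If it contains the rational points of a nonempty open set, it has an interior point, and so it contains an admissible matrix.

We first record the upper bounds, which use the basis preconditioner of \cite{mot04}.

\begin{proposition}\label{prop:upper}
For admissible $A$, there are weight-independent algorithms of each form with $S=0$ and $T\le n^{\omega+o(1)}$. With unrestricted $S$, forms {\rm(T)} and {\rm(D1)} are possible with $T=O(n^2)$.
\end{proposition}
\begin{proof}
Let $B$ list $n$ rows of largest weight in nonincreasing order, let $D_B$ hold their weights, and write $A_B=LU$ with $U$ unit upper triangular. Put $F=A_B^{-1}D_B^{-1/2}$. The matrix $D^{1/2}AF$ contains an identity block and is bounded entrywise by $|AA_B^{-1}|$. There are finitely many $B$, so $F$ satisfies (D1) and $FF^T$ satisfies (D2). For $R=D_B^{1/2}U$,
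\[
D^{1/2}AR^{-1}=(D^{1/2}AF)(D_B^{1/2}LD_B^{-1/2}).
\]
The last factor and its inverse are bounded entrywise by $|L|$ and $|L^{-1}|$, which gives (T). Block elimination computes $U$ and $A_B^{-1}$ in $n^{\omega+o(1)}$ operations \cite[Ch.~16]{bcs97}. Alternatively, they can be stored for every $B$.
\end{proof}

Some restriction on the storage is therefore needed for a lower bound. The next lemma shows that the hints may be replaced by simple functions of one parameter.

\begin{lemma}\label{lem:curve}
Take a weight-independent algorithm and weights $d_i=\delta^{w_i}$ with integers $w_i\ge0$. One can choose $\delta>0$ and the values of the hint inputs as rational multiples of integer powers of $\eps$, with $\delta\to0$ as $\eps\to0$, such that for all small $\eps>0$ the algorithm follows one path and its output satisfies the bound $\gamma$.
\end{lemma}
\begin{proof}
Run the algorithm with $\delta=2^{-k}$ and suitable hints. On a subsequence, the path and the integers $\mu$ of all hints are constant. Write the $i$th hint as $\mu_ix_i$, and let $\Omega$ be the set of positive vectors $x=(\delta,x_1,x_2,\dots)$ for which this path is followed and the bound holds. By the Tarski--Seidenberg theorem \cite{bcr98}, membership in $\Omega$ is decided by the signs of finitely many real polynomials.

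The set $\Omega$ contains points $2^{e^{(k)}}$, with powers taken entrywise and $e^{(k)}$ integer vectors. Pass to a subsequence on which the ratio of any two monomials of these polynomials is constant or strictly monotone. Each ratio is a power of two, so in the second case it tends to $0$ or $\infty$. Define, entrywise,
\[
x(\eps)=2^{e^{(1)}}\eps^{\,e^{(1)}-e^{(2)}}.
\]
A ratio that is constant on the sequence has the same constant value on this curve. Every other ratio has the same limit on both. Group the monomials of each polynomial into classes with constant ratios. The dominant class with nonzero sum, if there is one, fixes the eventual sign, which is thus the same on the sequence and on the curve. Hence $x(\eps)\in\Omega$ for small $\eps$. The first entry of $e^{(1)}-e^{(2)}$ is positive, so $\delta\to0$.
\end{proof}

Along this curve, every computed value is a convergent Puiseux series in $\eps$. We regard it as an element of the ordered field $\PP$ of formal real Puiseux series. We say that a real array $\Psi$ is \emph{reached in $\ell$ steps} if at most $\ell$ arithmetic operations and square roots in $\PP$ produce an array
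\[
\widetilde\Psi=\Psi+(\text{terms with positive powers of }\eps),
\]
starting from the entries of $A$, the stored numbers, and rational multiples of integer powers of $\eps$.

\section{Hessian-Based Approach}\label{sec:hess}
The \emph{rank} of a trilinear form is the least number of products of three linear forms that sum to it. The complex forms of \emph{border rank} at most $r$ are the closure of those of rank at most $r$. They are the common zeros of polynomials with rational coefficients, and these polynomials vanish on forms of rank at most $r$ over every field of characteristic zero. A form \emph{restricts} to another if the second arises by linear substitutions in the three arguments. This increases neither rank nor border rank. We write $N\odot\mm{a,h,b}$ for the form
\[
\sum_{j=1}^N\tr(X_jY_jZ_j),\qquad X_j\in\CC^{a\times h},\ Y_j\in\CC^{h\times b},\ Z_j\in\CC^{b\times a},
\]
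and omit $N$ when it is $1$. Sch\"onhage's asymptotic sum inequality \cite{sch81} says that its border rank is at least $N(ahb)^{\omega/3}$. We also use that $\omega$ is the same over $\QQ$ and $\CC$. See \cite[Ch.~15]{bcs97} for these facts.

The stored numbers need not be smooth functions of $A$, so we differentiate them formally. Choose a maximal algebraically independent set of entries of $A$ and extend it to a transcendence basis of $\RR$ over $\QQ$. The partial derivatives with respect to the chosen entries extend uniquely to commuting derivations $\partial_1,\dots,\partial_{mn-\nu}$ of $\RR$. They act on $\PP$ coefficientwise. For $v\in\PP$ and real vectors $\xi,\eta$, put
\[
v'[\xi]=\sum_i\xi_i\,\partial_iv,\qquad v''[\xi,\eta]=\sum_{i,j}\xi_i\eta_j\,\partial_i\partial_jv .
\]
The map $\xi\mapsto A'[\xi]$ is injective. Its image $\mathcal T\subseteq\RR^{m\times n}$ has codimension $\nu$.

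Let $\psi_1,\dots,\psi_N$ be rational maps with rational coefficients that are defined at $A$. Stack their entries into a vector $\psi$ of length $M$, and define the \emph{Hessian form}
\[
\mathcal H(X,Y,z)=z^T\,\mathrm d^2\psi(A)[X,Y],
\]
where $\mathrm d^2\psi$ is the ordinary second derivative.

\begin{lemma}\label{lem:hess}
If each $\psi_j(A)$ is reached in $\ell$ steps, then there is a subspace $\mathcal Z\subseteq\RR^M$ of codimension at most $S+mn$ such that $\mathcal H$ has border rank at most $2N\ell$ on $\mathcal T\times\mathcal T\times\mathcal Z$.
\end{lemma}
\begin{proof}
For a product,
\begin{equation}\label{eq:leib}
(uv)''[\xi,\eta]=v\,u''[\xi,\eta]+u\,v''[\xi,\eta]+u'[\xi]v'[\eta]+v'[\xi]u'[\eta].
\end{equation}
For $w=u/v$ or $w=\sqrt u\ne0$, apply \eqref{eq:leib} to $u=wv$ or $u=w^2$ and solve for $w''$. Sums, differences and zero values contribute no new terms. The rational multiples of powers of $\eps$ have zero derivatives. By induction, the second derivative of every value in the $N$ computations is a $\PP$-linear combination of
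\begin{itemize}
\item[(i)] the $S+mn$ forms $v''$, where $v$ is a stored number or an entry of $A$, and
\item[(ii)] at most $2N\ell$ fixed products of a linear form in $\xi$ and one in $\eta$.
\end{itemize}
Let $\widetilde\Psi\in\PP^M$ collect the results. The entries of
\[
\Phi[\xi,\eta]=\widetilde\Psi''[\xi,\eta]-\mathrm d\psi(A)\big[A''[\xi,\eta]\big]
\]
are also such combinations. By the chain rule, $\Phi[\xi,\eta]$ equals $\mathrm d^2\psi(A)[A'[\xi],A'[\eta]]$ up to positive powers of $\eps$.

Requiring the coefficients of the forms (i) in $z^T\Phi$ to vanish defines a subspace of $\PP^M$ of codimension at most $S+mn$. On it, $z^T\Phi[\xi,\eta]$ has rank at most $2N\ell$. Gauss--Jordan elimination with pivots of lowest order in $\eps$ gives a basis matrix of this subspace that has no negative powers and contains an identity block. Setting $\eps=0$ gives a basis of a real subspace $\mathcal Z$ of the same dimension. In this basis, the coefficients of $z^T\Phi[\xi,\eta]$ have no negative powers and satisfy the polynomial equations for border rank at most $2N\ell$. Their constant terms satisfy the same equations, and they are the coefficients of $\mathcal H$ on $\mathcal T\times\mathcal T\times\mathcal Z$.
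\end{proof}

The stored numbers are thus charged once for the whole batch. We next show that the loss of a small fraction of the dimensions does not make matrix products easy.

\begin{lemma}\label{lem:robust}
Restrict each of the three arguments of $N\odot\mm{a,h,b}$ to a subspace whose codimension is at most $1/54$ of the dimension of that argument. The resulting form has border rank at least $N(ahb)^{\omega/3}/54$.
\end{lemma}
\begin{proof}
Let $r$ be this border rank. The triples of complex subspaces of the given dimensions on which the border rank is at most $r$ form a nonempty closed subset of a product of Grassmannians. This subset is invariant under
\[
(X_j,Y_j,Z_j)\mapsto(P_jX_jQ_j^{-1},\ Q_jY_jR_j^{-1},\ R_jZ_jP_j^{-1}),\qquad j=1,\dots,N,
\]
for nonsingular upper triangular $P_j,Q_j,R_j$. By Borel's theorem, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point \cite[Thm.~10.4]{bor91}. We may therefore assume that the three subspaces are invariant.

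The diagonal matrices act on the entries of $X_1,\dots,X_N$ with distinct characters. The first subspace is thus defined by setting certain entries to zero. By triangular invariance, if entry $(i,k)$ of $X_j$ is set to zero, then so are all entries $(i',k')$ with $i'\ge i$ and $k'\le k$. The same holds for the other two subspaces.

Call $i\in\{1,\dots,a\}$ central if $\min(i,a-i+1)\ge a/3$, and likewise for the other two index ranges. At least a third of the indices in each range are central. If an entry of $X_j$ with two central indices is set to zero, then at least $ah/9$ entries of $X_j$ are. This happens for at most $N/6$ values of $j$, and similarly for $Y_j$ and $Z_j$. For at least $N/2$ values of $j$, the central submatrices of all three matrices are therefore free. The asymptotic sum inequality gives $r\ge\frac N2(ahb/27)^{\omega/3}\ge N(ahb)^{\omega/3}/54$.
\end{proof}

\begin{proposition}\label{prop:batch}
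Let $A$ be admissible. Suppose that for every integer $1\le h\le n/4$ there are maps $\psi_1,\dots,\psi_N$ as above, with each $\psi_j(A)$ reached in $\ell$ steps, whose Hessian form restricts to $N\odot\mm{a,h,b}$, where
\begin{equation}\label{eq:sizes}
N\ge\frac m{16h},\qquad a\ge\frac n8,\qquad b\ge\frac n2 .
\end{equation}
Then $\ell+n^2\ge c_0\,n^\omega s^{-\omega/3}$ for an absolute constant $0<c_0\le1$.
\end{proposition}
\begin{proof}
Take $h=\lfloor n/(14000s)\rfloor$. If $h=0$, then $n^\omega s^{-\omega/3}=O(n^{2\omega/3})=O(n^2)$ and there is nothing to prove. Otherwise, \eqref{eq:sizes} gives
\[
\frac{Nh\min(a,b)}{54}\ge\frac{mn}{6912}\ge\nu,\qquad
\frac{Nab}{54}\ge\frac{mn^2}{13824h}\ge S+mn .
\]
Take the preimages of $\mathcal T,\mathcal T,\mathcal Z$ under the three substitutions that define the restriction. Their codimensions are at most $\nu$, $\nu$ and $S+mn$. Lemmas \ref{lem:hess} and \ref{lem:robust} yield $2N\ell\ge N(ahb)^{\omega/3}/54$. The claim follows since $h\ge n/(28000s)$.
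\end{proof}

In both applications, we select $\lfloor m/(2n)\rfloor$ disjoint \emph{groups} of $2n$ rows and define $k=\lfloor n/(2h)\rfloor$ maps for each group. Each map depends only on the rows of its group. The number of maps is at least $\frac m{4n}\cdot\frac n{4h}$, as \eqref{eq:sizes} requires. It then suffices to obtain $k\odot\mm{a,h,b}$ from one group.

\section{Triangular Preconditioner}\label{sec:tri}
Condition (T) leaves a great deal of freedom in $R$. With graded weights, only the freedom to scale rows survives in the limit.

\begin{lemma}\label{lem:U}
Let $A$ be admissible, and take a weight-independent algorithm of form {\rm(T)} with cost $T$. For every ordered list $B$ of $n$ distinct rows there is a permutation $\Pi$ such that the unit upper triangular factor $U$ in $A_B\Pi=LU$ is reached in $T$ steps.
\end{lemma}
\begin{proof}
Give the $i$th row of $B$ the weight $\delta^{2i}$ and all other rows the weight $\delta^{2n+2}$. Apply Lemma \ref{lem:curve}, which fixes $\Pi$. Let $\Delta=\diag(\delta,\dots,\delta^n)$ and $W=D^{1/2}A\Pi U^{-1}\Delta^{-1}$. As $\delta\to0$, the block $W_B=\Delta L\Delta^{-1}$ tends to the diagonal part of $L$, and the other rows of $W$ tend to zero. Hence $\kappa_2(W)$ stays bounded.

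The matrix $\Theta=RU^{-1}\Delta^{-1}$ is upper triangular, and $D^{1/2}A\Pi R^{-1}=W\Theta^{-1}$. Thus $\kappa_2(\Theta)\le\gamma\kappa_2(W)$, and the ratios $\Theta_{ij}/\Theta_{ii}$ stay bounded. From $R=\Theta\Delta U$ we obtain
\[
\frac{R_{i,:}}{R_{ii}}=U_{i,:}+\sum_{j>i}\frac{\Theta_{ij}}{\Theta_{ii}}\,\delta^{j-i}U_{j,:}\longrightarrow U_{i,:}.
\]
The divisions by $R_{ii}$ are covered by the term $n^2$ in the cost.
\end{proof}

\begin{theorem}\label{thm:tri}
There is an absolute constant $c>0$ such that, for every admissible $A$, every weight-independent algorithm of form {\rm(T)} with $S$ stored numbers has cost
\[
T\ge c\,n^\omega\Big(1+\frac S{mn}\Big)^{-\omega/3}.
\]
\end{theorem}
\begin{proof}
Fix $1\le h\le n/4$. In a group, choose disjoint sets $H_1,\dots,H_k$ of $h$ rows each and a further set $I$ of $n-h$ rows. Let $B_j$ list $H_j$ followed by $I$. Take $\Pi_j$ from Lemma \ref{lem:U}, and let $\psi_j(A)$ be the unit upper triangular factor of $A_{B_j}\Pi_j$. We perturb only the rows in the sets $H_j$. Different maps then depend on disjoint variables, so it is enough to restrict the Hessian form of each one to $\mm{a,h,b}$.

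Write $E=A_{B_j}\Pi_j=LU$, and put
\[
p=\lfloor n/(4h)\rfloor,\qquad a=ph\ge n/8,\qquad b=n-2a\ge n/2 .
\]
Partition $E$, $L$ and $U$ with leading blocks of order $2a$. Let $X\in\RR^{h\times2a}$ perturb the first $h$ rows of $E_{11}$, and let $Y\in\RR^{h\times b}$ perturb the first $h$ rows of $E_{12}$. Let $\Lambda$ consist of the first $h$ columns of $L_{11}^{-1}$, and let a dot denote the derivative in the direction $X$. Since $U_{12}=L_{11}^{-1}E_{12}$,
\begin{equation}\label{eq:U12}
\mathrm d^2U_{12}[X,Y]=\dot\Lambda\,Y .
\end{equation}

Set $V=XU_{11}^{-1}$. Differentiating $E_{11}=L_{11}U_{11}$ gives $\Lambda V=L_{11}^{-1}\dot L_{11}+\dot U_{11}U_{11}^{-1}$. The last term is strictly upper triangular. Hence
\[
\dot\Lambda=-L_{11}^{-1}\dot L_{11}\Lambda=-\tril(\Lambda V)\,\Lambda ,
\]
where $\tril$ takes the lower triangular part, including the diagonal. Split $\Lambda$ and $V$ into $h\times h$ blocks $\Lambda_1,\dots,\Lambda_{2p}$ and $V_1,\dots,V_{2p}$, and set the even blocks of $V$ to zero. Then
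\begin{equation}\label{eq:blocks}
\dot\Lambda_{2i}=-\Lambda_{2i}\sum_{l=1}^{i}V_{2l-1}\Lambda_{2l-1},\qquad i=1,\dots,p .
\end{equation}

Every $\Lambda_i$ is nonsingular. This is clear for the triangular block $\Lambda_1$. Suppose that $v^T\Lambda_i=0$ with $v\ne0$ and $i\ge2$. Multiplying the $i$th block row of $L^{-1}$ by $v^T$ gives a nonzero row vector supported in positions $h+1,\dots,ih$. It annihilates the first $(i-1)h$ columns of $E$, because $L^{-1}E$ is upper triangular. A square submatrix of $A$ is then singular, a contradiction.

By \eqref{eq:blocks}, the even blocks of $\dot\Lambda$ therefore range over all $a\times h$ matrices, and the corresponding rows of \eqref{eq:U12} give $\mm{a,h,b}$. Proposition \ref{prop:batch} applies with $\ell=T$. Since $T\ge n^2$, the theorem holds with $c=c_0/2$.
\end{proof}

\section{Dense Preconditioner}\label{sec:dense}
A dense preconditioner can be cheap where a triangular one is not, as the two examples in Section \ref{sec:intro} suggest. In form (D1), it is determined only up to a well-conditioned right factor, and removing a general factor of order $n$ costs as much as the bound that we want to prove. We therefore use weights for which only a small factor remains in the limit.

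\begin{lemma}\label{lem:inv}
Let $A$ be admissible, and take a weight-independent algorithm of form {\rm(D1)} or {\rm(D2)} with cost $T$. Let $\omega<\theta\le3$, and let $1\le\rho\le n$ be an integer. For every set $B$ of $n$ rows, $A_B^{-1}$ is reached in at most
\[
2nT/\rho+K_\theta\,n^2\rho^{\theta-2}
\]
steps, where $K_\theta$ depends only on $\theta$.
\end{lemma}
\begin{proof}
Let $G\subseteq B$ with $1\le|G|\le\rho$. Give the rows in $B\setminus G$ the weight $1$ and all other rows the weight $\delta^2$, and apply Lemma \ref{lem:curve}. Let $Z$ be a basis matrix of the null space of $A_{B\setminus G}$, which has dimension $|G|$. Block inversion shows that
\[
\delta^2C^{-1}\longrightarrow\Gamma=Z(Z^TA^TAZ)^{-1}Z^T .
\]
Up to a positive scalar, $F$ equals $\delta C^{-1/2}\Theta$ in case (D1) and $\delta^2C^{-1/2}\Theta C^{-1/2}$ in case (D2). Here $\Theta$ has singular values in $[1/\gamma,1]$, and it is positive definite in the second case. Every limit point of $F/\|F\|_2$ is thus a nonzero multiple of $\Gamma^{1/2}\Theta_0$ with $\Theta_0$ nonsingular, or of $\Gamma^{1/2}\Theta_0\Gamma^{1/2}$ with $\Theta_0$ positive definite. It follows that the leading coefficient $F_0$ of the matrix series $F$ has the same range as $Z$.

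Select $|G|$ columns of $F$ whose counterparts in $F_0$ are independent, and call this submatrix $\widehat F$. Then
\[
\widehat F(A_G\widehat F)^{-1}\longrightarrow Z(A_GZ)^{-1},
\]
and the limit consists of the columns of $A_B^{-1}$ indexed by $G$. The two products take $O(n\rho^{\theta-1})$ operations. The inverse of $W=A_G\widehat F$ is $(W^TW)^{-1}W^T$, which block recursion computes in $O(\rho^\theta)$ operations without pivoting, since $\PP$ is an ordered field. It remains to split $B$ into at most $2n/\rho$ such sets $G$.
\end{proof}

\begin{lemma}\label{lem:invhard}
Let $A$ be admissible. If $A_B^{-1}$ is reached in $\ell$ steps for every set $B$ of $n$ rows, then $\ell+n^2\ge c_0\,n^\omega s^{-\omega/3}$.
\end{lemma}
\begin{proof}
Fix $1\le h\le n/4$. In a group, choose disjoint sets $G_1,\dots,G_k,H_1,\dots,H_k$ of $h$ rows each and a further set $I$ of $a=n-kh\ge n/2$ rows. Put
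\[
B_0=I\cup G_1\cup\dots\cup G_k,\qquad B_j=(B_0\setminus G_j)\cup H_j,\qquad \psi_j(A)=A_{B_j}^{-1}.
\]
With $\Psi=A_{B_j}^{-1}$,
\[
\mathrm d^2\psi_j(A)[X,Y]=\Psi X_{B_j}\Psi Y_{B_j}\Psi+\Psi Y_{B_j}\Psi X_{B_j}\Psi .
\]
Let $X$ be supported on the rows $I$, and $Y$ on the rows $H_1\cup\dots\cup H_k$. Multiplication by $A_I\Psi$ selects the rows $I$, so
\[
A_I\,\big(\mathrm d^2\psi_j(A)[X,Y]\big)\,A_{B_j}=(X_IZ_j)\,Y_{H_j},
\]
where $Z_j$ consists of the columns of $\Psi$ indexed by $H_j$.

The columns of $Z_j$ form a basis of the null space of $A_{B_0\setminus G_j}$. So do the columns of $A_{B_0}^{-1}$ indexed by $G_j$. Hence $[Z_1,\dots,Z_k]$ has full column rank, and the $a\times h$ matrices $X_IZ_j$ can be prescribed independently. The same is true of the $h\times n$ matrices $Y_{H_j}$. The Hessian form of the group thus restricts to $k\odot\mm{a,h,n}$, and Proposition \ref{prop:batch} applies.
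\end{proof}

\begin{theorem}\label{thm:dense}
For each $\theta\in(\omega,3]$ there is $c_\theta>0$ such that, for every admissible $A$, every weight-independent algorithm of form {\rm(D1)} or {\rm(D2)} with $S$ stored numbers has cost
\[
T\ge c_\theta\,n\,\lambda^{(\theta-1)/(\theta-2)},\qquad\text{where}\quad \lambda=n^{\omega-2}\Big(1+\frac S{mn}\Big)^{-\omega/3}.
\]
\end{theorem}
\begin{proof}
Put $K=K_\theta+1$. By Lemmas \ref{lem:inv} and \ref{lem:invhard}, every integer $1\le\rho\le n$ satisfies
\[
2nT/\rho+Kn^2\rho^{\theta-2}\ge c_0n^2\lambda .
\]
Let $x=(c_0\lambda/(2K))^{1/(\theta-2)}$, and note that $x\le n$. If $x<1$, then $\lambda$ is bounded in terms of $\theta$, and the claim follows from $T\ge n^2$. Otherwise take $\rho=\lfloor x\rfloor\ge x/2$. The second term on the left is at most half of the right-hand side, so $T\ge c_0n\lambda x/8$.
\end{proof}

We can now determine the exponent under near-linear storage.

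\begin{corollary}\label{cor:main}
Consider admissible matrices with $n\to\infty$, and a storage allowance $S\le mn^{1+o(1)}$. In each of the forms {\rm(T)}, {\rm(D1)} and {\rm(D2)}, the least cost of a weight-independent algorithm is $n^{\omega\pm o(1)}$, with or without hints.
\end{corollary}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. If $\omega=2$, the lower bound is $T\ge n^2$. If $\omega>2$, use Theorem \ref{thm:tri} for (T). For the dense forms, Theorem \ref{thm:dense} gives the exponent $1+(\omega-2)(\theta-1)/(\theta-2)$, which tends to $\omega$ as $\theta\to\omega$.
\end{proof}

\section{Unlimited Storage}\label{sec:unlimited}
The table in Proposition \ref{prop:upper} is useful only because comparisons select a different part of it for each $D$. Without comparisons, no assumption on the storage is needed.

\begin{corollary}
Consider admissible matrices with $m=O(n)$ and $n\to\infty$, and weight-independent algorithms that make no comparisons but may store any number of reals. In each of the three forms, cost $n^{2+o(1)}$ is attainable if and only if $\omega=2$. In form {\rm(T)}, the cost is $\Omega(n^{5\omega/(3+\omega)})$.
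\end{corollary}
\begin{proof}
Such an algorithm reads at most $2T$ stored numbers, so we may take $s\le2T/n^2$. If $T=n^{2+o(1)}$, Corollary \ref{cor:main} gives $\omega=2$. Conversely, $C$, its Cholesky factor and their inverses can be computed without comparisons in $n^{\omega+o(1)}$ operations. The last claim follows by inserting $s\le2T/n^2$ into Theorem \ref{thm:tri}.
\end{proof}

We finally consider the scaled pseudoinverse $C^{-1}A^TD$ of Stewart \cite{ste89}, which is the $(2,1)$ block of $\widetilde A^{-1}$. For tall problems there are enough weights to supply one factor of a matrix product themselves.

\begin{theorem}\label{thm:pinv}
Let $n\ge2$ and $m\ge n(n+1)/2$, and let the entries of $A$ be algebraically independent. If an algorithm with any stored numbers and hints returns $C^{-1}A^TD$ exactly for every $D$, then $2T$ is at least the rank of $\mm{m-n,\lfloor n/2\rfloor,\lfloor n/2\rfloor}$.
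\end{theorem}
\begin{proof}
Let $\mathbb K$ be the field generated by the entries of $A$ and the stored numbers, and choose positive weights that are algebraically independent over $\mathbb K$. Extend the entries of $A$ to a transcendence basis of $\mathbb K$, add the weights, and extend to a transcendence basis of $\RR$. Take the formal mixed derivative in a direction $X$ for $A$ and a diagonal direction $\dot D$ for $D$. It vanishes on the weights and on the hints, which are rational. It also vanishes on $\mathbb K$, because each $\partial/\partial d_i$ does.

Dividing the columns of the output by the weights gives the transpose of $\Psi=AC^{-1}$ within $T$ operations. By \eqref{eq:leib}, the trilinear form of the mixed derivative of $\Psi$ has rank at most $2T$. Let the columns of $W$ be a basis of the null space of $A^T$. Since $W^TA=0$,
\[
W^T\,\mathrm d^2\Psi[X,\dot D]=-(W^TX)\,C^{-1}(A^T\dot DA)\,C^{-1}.
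\]
The factor $W^TX$ is an arbitrary $(m-n)\times n$ matrix. The map $\dot D\mapsto A^T\dot DA$ is onto the symmetric matrices when the rows of $A$ include all $(e_i+e_j)^T$ with $i\le j$, and hence also when $A$ has algebraically independent entries. The remaining factor is thus an arbitrary symmetric matrix. Restricting it to an off-diagonal block of order $\lfloor n/2\rfloor$ proves the claim.
\end{proof}

For $m=\lceil n^\beta\rceil$ with fixed $\beta\ge2$, the pseudoinverse can be computed from scratch with two rectangular products of this size and one inversion of order $n$. Theorem \ref{thm:pinv} shows that no preprocessing improves the exponent of that method.

\section{Conclusion}
The two preconditioners of \cite{co24} represent two ways of saving work in WLS problems: reusing a factorization of $A$, and factoring $D^{1/2}A$ in low precision. For almost every $A$ with $m\ge2n$, we have shown that no combination of near-linear stored data and free fixed precision work lowers the exponent of a weight-independent dense or triangular preconditioner. Under these conditions, factoring the heaviest rows anew for each $D$ is optimal up to a factor $n^{o(1)}$.

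The hard instances have $\kappa_2(D)\to\infty$, so the results do not conflict with good behavior of $M_b$ on a bounded range of weights. Nor do they exclude weight-independent bounds on the Euclidean forward error in fixed precision, which is a different requirement and is met by the direct method of \cite{hv97}. Two questions remain open. We do not know whether the trade-offs are sharp when $S$ exceeds $mn$ by a power of $n$. Our method also does not reach preconditioners given as general products of several weight-dependent factors, or the solution of a single WLS problem after preprocessing.

\end{document}
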